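\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}
\newcommand{\dd}{\mathsf{d}}

\title{A Short Proof of a Corrected Output Feedback Theorem\\ for Symbolic Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Mizoguchi and Ushio (2016), which asserts an approximate contractive alternating simulation relation from an observer-based controller to a plant.
The theorem is false as printed, already for a scalar affine plant with one input.
We change the way in which the three components of the controller are synchronized.
For the modified controller, we obtain such a relation with the original constants and under no additional assumption.
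The proof needs only one lemma about individual states.
If inputs can be simulated independently of the state, as the original proof presupposes, the controller offers every input that the specification allows at all candidate states.
In general it stores two error bounds for this purpose.
They can be dropped when the simulating inputs are also independent of the error bounds, and an example shows that finite memory can otherwise be insufficient.
The same lemma proves the printed statement under three additional hypotheses.
\end{abstract}

\section{Introduction}

Symbolic control replaces a plant with real-valued states by a finite transition system, solves the control problem there, and transfers the solution back to the plant \cite{Tab}.
The transfer is justified by a relation between the two systems.
Approximate simulation relations allow an error between related states \cite{GP}, and alternating simulation relations separate the choices of the controller from those of the environment \cite{AHKV}.
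For cyber-physical systems, Rungger and Tabuada introduced contractive versions of both notions, in which past errors decay geometrically \cite{RT}.

When only outputs are measured, a standard method is to keep the set of states that agree with the measurements \cite{Reif,CDHR}.
An alternating simulation relation alone does not suffice, because the simulating input may depend on the unmeasured state \cite{RWR}.
Refinement relations suited to output feedback are developed in \cite{MOS,KZZ,SZ}.

The work closest to ours is that of Mizoguchi and Ushio \cite{MU}.
They use two independent abstractions: one for control, with parameters $(\kappa,\beta,\lambda)$, and one for observation, with parameters $(\kappa',\beta',\lambda')$.
Their main theorem \cite[Theorem~4]{MU} asserts a contractive alternating simulation relation from their controller to the plant, with parameters
\begin{align}
\bar\kappa=\kappa+\kappa',\qquad \bar\beta=\max\{\beta,\beta'\},\qquad \bar\lambda=\max\{\lambda,\lambda'\}.
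\label{eq_const}
\end{align}
Their argument passes through four intermediate simulation results for systems whose states are sets, and it uses the state feedback theorem of \cite{RT}.
We know of no other proof.
The same authors later studied deadlock-free controllers \cite{MU18}.
We have not examined that article, and our corrections concern \cite{MU} only.

In this paper, we show that the printed theorem is false, so it cannot be proved as stated.
We then give a short proof of a corrected theorem with the constants (\ref{eq_const}).
The proof follows a single \emph{chain} of four related states: one each of the specification, the control abstraction, the plant, and the observation abstraction.
Every step of the plant extends to a step of the chain.
We define the state of the controller by projecting a set of chains, so the extended chain is retained automatically.
No simulation relation between systems of sets has to be established, and no earlier theorem is used.
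The subset construction is classical \cite{Reif,CDHR}, the step along a chain is the usual argument for composing simulation relations \cite{Tab}, and the recursion for the error bounds comes from \cite{RT}.
Our contribution is the corrected controller, the reduction of the proof to this one step, and the counterexamples.

Section~\ref{Sec_pre} fixes the assumptions and recalls the printed statement.
Section~\ref{Sec_obs} introduces chains and the estimates built from them.
Section~\ref{Sec_ctrl} defines the controller and states the results, which are proved in Section~\ref{Sec_proof}.
Section~\ref{Sec_ex} contains the counterexamples.

\section{Preliminaries}
\label{Sec_pre}

\subsection{Simulation Relations}

We use the notions of \cite{RT,MU}, and give a name to their condition on inputs.

\begin{define}
A \emph{system} $S=(X,X_0,U,r)$ has a state set $X$, initial states $X_0\subseteq X$, a non-empty input set $U$, and a transition map $r:X\times U\to 2^X$.
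The inputs in $U(x)=\{u\mid r(x,u)\ne\emptyset\}$ are \emph{enabled} at $x$.
For $W\subseteq X$, we write $r(W,u)=\bigcup_{x\in W}r(x,u)$.
\end{define}

\begin{define}
\label{def_rel}
Let $S_i=(X_i,X_{i0},U_i,r_i)$, $i=1,2$, be systems.
Fix $\kappa,\lambda\ge0$, $\beta\in[0,1[$, and $\dd:U_1\times U_2\to\mathbb R_{\ge0}$.
Let $T(\epsilon)\subseteq X_1\times X_2\times U_1\times U_2$, $\epsilon\ge\kappa$, be non-decreasing in $\epsilon$, with projection $T_X(\epsilon)$ to $X_1\times X_2$.

We say that $u_2$ \emph{answers} $u_1$ at $(x_1,x_2,\epsilon)$ if $u_1\in U_1(x_1)$, $u_2\in U_2(x_2)$, $(x_1,x_2,u_1,u_2)\in T(\epsilon)$, and the applicable one of the following conditions holds with $\epsilon^+=\kappa+\beta\epsilon+\lambda\dd(u_1,u_2)$:
\begin{align*}
\text{(simulation)}\quad&\forall x_1'\in r_1(x_1,u_1),\ \exists x_2'\in r_2(x_2,u_2):\ (x_1',x_2')\in T_X(\epsilon^+);\\
\text{(alternating simulation)}\quad&\forall x_2'\in r_2(x_2,u_2),\ \exists x_1'\in r_1(x_1,u_1):\ (x_1',x_2')\in T_X(\epsilon^+).
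\end{align*}
We call $T$ an approximate contractive simulation relation, or \emph{$(\kappa,\beta,\lambda)$-acSR}, from $S_1$ to $S_2$ with $\dd$ if, in the first sense:
\begin{enumerate}
\item every $x_1\in X_{10}$ has some $x_2\in X_{20}$ with $(x_1,x_2)\in T_X(\kappa)$;
\item for all $\epsilon\ge\kappa$ and $(x_1,x_2)\in T_X(\epsilon)$, every $u_1\in U_1(x_1)$ has an answer at $(x_1,x_2,\epsilon)$.
\end{enumerate}
With the second sense, we call $T$ a \emph{$(\kappa,\beta,\lambda)$-acASR}.
An \emph{ASR} is a relation that, as a constant family, is a $(0,0,0)$-acASR. For an ASR, we omit $\epsilon$.
\end{define}

\subsection{Abstracted Systems}
\label{Sec_assume}

We are given a plant $S=(X,X_0,U,r)$ with an output map $H:X\to Y$, a specification $\hat S_C$, a control abstraction $\hat S$, and an observation abstraction $\check S$.
The components of each system carry the same decoration as its name.
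Our \emph{standing assumptions}, all taken from \cite{MU}, are the following:
\begin{itemize}
\item $\hat R_C$ is an ASR from $\hat S_C$ to $\hat S$;
\item $R$ is a $(\kappa,\beta,\lambda)$-acASR from $\hat S$ to $S$ with $\dd$;
\item $\check R$ is a $(\kappa',\beta',\lambda')$-acSR from $S$ to $\check S$ with $\check\dd$;
\item $\bar\dd:\hat U\times\check U\to\mathbb R_{\ge0}$ satisfies $\dd(\hat u,u)+\check\dd(u,\check u)\le\bar\dd(\hat u,\check u)$ for all $\hat u,u,\check u$.
\end{itemize}
We distinguish three uniformity conditions.
Each is a requirement on all three relations $T=\hat R_C,R,\check R$.
\begin{itemize}
\item[(U0)] For all $\epsilon$ and $u_1$, there is $u_2$ such that $(x_1,x_2,u_1,u_2)\in T(\epsilon)$ whenever $(x_1,x_2)\in T_X(\epsilon)$ and $u_1\in U_1(x_1)$.
\item[(U1)] For all $\epsilon$ and $u_1$, there is $u_2$ that answers $u_1$ at $(x_1,x_2,\epsilon)$ whenever $(x_1,x_2)\in T_X(\epsilon)$ and $u_1\in U_1(x_1)$.
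\item[(U2)] Condition (U1) holds with $u_2$ independent of $\epsilon$.
\end{itemize}
The printed hypothesis is (U0) \cite[(4), (6), (7)]{MU}.
The proofs in \cite{MU} treat related inputs as answers, for instance in deriving equation (12) there.
Under that reading, (U0) becomes (U1).
It is also assumed in \cite[(2)]{MU} that plant states related to the same state of $\check S$ have the same output.
We call this the \emph{output condition}. Our proofs do not need it.

A \emph{level} is a pair $p=(\epsilon_1,\epsilon_2)$ in $P=[\kappa,\infty[\,\times[\kappa',\infty[$.
We put $|p|=\epsilon_1+\epsilon_2$ and $p_0=(\kappa,\kappa')$.
The letters $a,b,c$ denote states of $\hat S_C,\hat S,\check S$, and $A,B,C$ denote non-empty sets of such states.

\subsection{The Original Controller}
\label{Sec_orig}

This subsection restates the construction of \cite{MU}, with evident misprints corrected.
It is not needed for Theorem~\ref{thm_main}.

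Three \emph{subset systems} have the sets $A$, $B$, and $C$ as states.
A set is initial if all its elements are.
The successors of $B$ under $\hat u$ are the non-empty subsets of $\hat r(B,\hat u)$ if $\hat u$ is enabled throughout $B$, and there are none otherwise.
The same rule applies to $A$.
The third system is the observer.
The successors of $C$ under $\check u$ are the non-empty sets of states $c'$ for each of which there are $c\in C$, $\epsilon\ge\kappa'$, $(x,c,u,\check u)\in\check R(\epsilon)$, and $x'\in r(x,u)$ with
\[
c'\in\check r(c,\check u)\quad\text{and}\quad (x',c')\in\check R_X(\kappa'+\beta'\epsilon+\lambda'\check\dd(u,\check u)).
\]
For a level $p=(\epsilon_1,\epsilon_2)$, consider the condition
\begin{align}
(b,x,\hat u,u)\in R(\epsilon_1)\ \land\ (x,c,u,\check u)\in\check R(\epsilon_2).
\label{eq_join}
\end{align}
Three relations are defined as follows:
\begin{itemize}
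\item $(A,B,\hat u_C,\hat u)\in\hat{\mathbf R}_C$ if every $b\in B$ has some $a\in A$ with $(a,b,\hat u_C,\hat u)\in\hat R_C$;
\item $(B,C,\hat u,\check u)\in\mathbf R(\epsilon)$ if there are $u$ and $p$, with $|p|=\epsilon$, such that every $c\in C$ satisfies (\ref{eq_join}) for some $b\in B$ and $x\in X$;
\item $((A,B,C),x,(\hat u_C,\hat u,\check u),u)\in\bar{\mathbf R}_C(\epsilon)$ if (\ref{eq_join}) holds for some $b\in B$, $c\in C$, and $p$ with $|p|=\epsilon$.
\end{itemize}
The last two are non-decreasing in $\epsilon$, since $\epsilon_1$ can be raised.
Call $(A,B,C)$ \emph{$\epsilon$-consistent} if $(A,B)\in\hat{\mathbf R}_{CX}$ and $(B,C)\in\mathbf R_X(\epsilon)$, and let $e$ be the infimum of such $\epsilon$.

The original controller $\bar{\mathbf S}_C$ has states $(A,B,C)$ and inputs $(\hat u_C,\hat u,\check u)$.
Its initial states are the $\bar\kappa$-consistent triples of initial sets.
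A transition to $(A',B',C')$ is a simultaneous transition of the subset systems such that
\begin{gather}
(A,B,\hat u_C,\hat u)\in\hat{\mathbf R}_C,\qquad (B,C,\hat u,\check u)\in\mathbf R(e),\label{eq_guard}\\
(A',B',C')\text{ is }(\bar\kappa+\bar\beta e+\bar\lambda\bar\dd(\hat u,\check u))\text{-consistent}.\label{eq_prune}
\end{gather}
This is the composition in \cite{MU} written out, with the parameters asserted in Theorem~3 there.

The \emph{printed statement} \cite[Theorem~4]{MU} is that, under the standing assumptions, (U0), and the output condition, $\bar{\mathbf R}_C$ is a $(\bar\kappa,\bar\beta,\bar\lambda)$-acASR from $\bar{\mathbf S}_C$ to $S$ with $\bar\dd(\hat u,\check u)$.
Section~\ref{Sec_false} disproves it.

\section{Observer Design}
\label{Sec_obs}

We estimate the states of the three abstract systems together.
Let $V=\hat U_C\times\hat U\times U\times\check U$.
For $v=(\hat u_C,\hat u,u,\check u)\in V$ and $p=(\epsilon_1,\epsilon_2)\in P$, put
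\[
p^v=\bigl(\kappa+\beta\epsilon_1+\lambda\dd(\hat u,u),\ \kappa'+\beta'\epsilon_2+\lambda'\check\dd(u,\check u)\bigr)\in P.
\]
Adding the two entries and using the assumption on $\bar\dd$ gives
\begin{align}
|p^v|\le\bar\kappa+\bar\beta|p|+\bar\lambda\bar\dd(\hat u,\check u).
\label{eq_sum}
\end{align}

\begin{define}
A plant state $x$ \emph{joins} $b$ and $c$ at level $p=(\epsilon_1,\epsilon_2)$ if $(b,x)\in R_X(\epsilon_1)$ and $(x,c)\in\check R_X(\epsilon_2)$.
If also $(a,b)\in\hat R_{CX}$, we call $z=(a,b,x,c,p)$ a \emph{chain through $x$}.
\begin{itemize}
\item The chain $z$ is \emph{initial} if $a,b,x,c$ are initial and $p=p_0$.
\item The tuple $v$ \emph{fits} $z$ if $\hat u$ answers $\hat u_C$ at $(a,b)$, $u$ answers $\hat u$ at $(b,x,\epsilon_1)$, and $\check u$ answers $u$ at $(x,c,\epsilon_2)$.
\item A \emph{$v$-successor} of $z$ is a chain $(a',b',x',c',p^v)$ with $a'\in\hat r_C(a,\hat u_C)$, $b'\in\hat r(b,\hat u)$, $x'\in r(x,u)$, and $c'\in\check r(c,\check u)$.
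\end{itemize}
\end{define}

Fix a map $\rho:2^P\to2^P$ with $L\subseteq\rho(L)$ for all $L$.
It specifies how much is remembered about levels.
The \emph{exact} choice $\rho(L)=L$ keeps them, and the \emph{constant} choice $\rho(L)=P$ forgets them.

\begin{define}
Let $Z$ be a non-empty set of chains, with projections $A_Z,B_Z,C_Z,L_Z$ to the coordinates $a,b,c,p$.
Its \emph{estimate} is $\langle Z\rangle=(A_Z,B_Z,C_Z,\rho(L_Z))$.
An estimate $(A,B,C,L)$ \emph{covers} a chain $(a,b,x,c,p)$ if $a\in A$, $b\in B$, $c\in C$, and $p\in L$.
\end{define}

In particular, $\langle Z\rangle$ covers every member of $Z$.
For an output $y$, an estimate $q$, and $v\in V$, we define
\begin{align*}
Z_0(y)&=\{\text{initial chains whose plant state has output }y\},\\
Z(q,v,y)&=\{z'\mid z'\text{ is a $v$-successor of a chain covered by $q$,}\\
&\hspace{4.2em}\text{and the plant state of $z'$ has output }y\}.
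\end{align*}

\section{Output Feedback Control System}
\label{Sec_ctrl}

\begin{define}
\label{def_K}
The controller $K_\rho=(Q,Q_0,V,r_K)$ is given as follows:
\begin{itemize}
\item $Q$ is the set of all estimates;
\item $Q_0=\{\langle Z_0(y)\rangle\mid y\in Y,\ Z_0(y)\ne\emptyset\}$;
\item $r_K(q,v)=\{\langle Z(q,v,y)\rangle\mid y\in Y,\ Z(q,v,y)\ne\emptyset\}$ if $v$ fits every chain covered by $q$, and $r_K(q,v)=\emptyset$ otherwise.
\end{itemize}
\end{define}

At $q$, the controller selects an enabled $v$, sends its third entry $u$ to the plant, reads the next output $y$, and moves to $\langle Z(q,v,y)\rangle$.
It never reads the plant state.
Every element of $A$, $B$, or $C$ lies on a covered chain, so these three sets move by transitions of the subset systems of Section~\ref{Sec_orig}.
What has changed is their synchronization.
For the constant $\rho$, the states are just triples $(A,B,C)$, and there are finitely many if the three abstract systems are finite.

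The following is the corrected theorem.

\begin{thm}
\label{thm_main}
Let the standing assumptions hold.
\begin{itemize}
\item[(i)] For every $\rho$, the relation
\begin{align*}
\bar R(\epsilon)=\{(q,x,v,u)\mid{}& u\text{ is the third entry of $v$, and}\\
&q\text{ covers a chain }(a,b,x,c,p)\text{ with }|p|\le\epsilon\}
\end{align*}
is a $(\kappa+\kappa',\max\{\beta,\beta'\},\max\{\lambda,\lambda'\})$-acASR from $K_\rho$ to $S$ with $\bar\dd(\hat u,\check u)$.
A plant transition to $x'$ is matched by $\langle Z(q,v,H(x'))\rangle$.
\item[(ii)] Suppose that (U1) holds and $\rho$ is exact, or that (U2) holds and $\rho$ is arbitrary.
At every reachable state $(A,B,C,L)$ of $K_\rho$, each $\hat u_C$ enabled throughout $A$ is the first entry of an enabled input.
\end{itemize}
\end{thm}

Part (ii) shows that part (i) is not achieved by disabling inputs of the specification.
It does not exclude a deadlock caused by candidates in $A$ that have no common input.
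The original controller stops in that case too.

Two consequences describe the closed loop and recover the relation of \cite{MU}.

\begin{cor}
\label{cor_run}
Let the standing assumptions hold, and let $x_0$ lie on an initial chain.
Along any closed-loop run from $x_0$ and $\langle Z_0(H(x_0))\rangle$, with enabled inputs $v_k$ and plant states $x_k$, every update is defined.
Moreover, there are runs $(a_k)$, $(b_k)$, $(c_k)$ of $\hat S_C$, $\hat S$, $\check S$ from initial states such that each $(a_k,b_k,x_k,c_k,p_k)$ is a chain, where $p_{k+1}=p_k^{v_k}$.
\end{cor}

Every initial state of $\hat S_C$ lies on an initial chain, by three applications of Condition~1 in Definition~\ref{def_rel}.

\begin{cor}
\label{cor_rel}
Let the standing assumptions hold, let $\rho$ be the constant choice, and suppose that $(b,x,\hat u,u)\in R(\epsilon)$ implies $u\in U(x)$.
Obtain $K'$ from $K_\rho$ by omitting the component $P$ of the states and hiding $u$:
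\[
r_{K'}(q,(\hat u_C,\hat u,\check u))=\bigcup_{u\in U}r_K(q,(\hat u_C,\hat u,u,\check u)).
\]
Then the original relation $\bar{\mathbf R}_C$, restricted to the states of $K'$, is a $(\bar\kappa,\bar\beta,\bar\lambda)$-acASR from $K'$ to $S$ with $\bar\dd(\hat u,\check u)$.
\end{cor}

Under stronger hypotheses, the original controller needs no change.

\begin{thm}
\label{thm_orig}
In addition to the standing assumptions, suppose that:
\begin{itemize}
\item[(P1)] each $T=\hat R_C,R,\check R$ has the form $T(\epsilon)=T_X(\epsilon)\times\operatorname{graph}(f_T)$ for a map $f_T$ between the input sets;
\item[(P2)] $\check R$ is also a $(\kappa',\beta',\lambda')$-acASR from $S$ to $\check S$ with $\check\dd$;
\item[(P3)] if some plant state joins initial states $b$ and $c$ at level $p_0$, then some initial plant state does.
\end{itemize}
Then $\bar{\mathbf R}_C$ is a $(\bar\kappa,\bar\beta,\bar\lambda)$-acASR from $\bar{\mathbf S}_C$ to $S$ with $\bar\dd(\hat u,\check u)$.
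\end{thm}

These hypotheses are modeled on the numerical example of \cite{MU}.
There, inputs are matched by identity maps, the successors of related states of $S$ and $\check S$ correspond one to one, and each system has one initial state.

\section{Proofs of Main Theorems}
\label{Sec_proof}

Both theorems rest on the following observation.

\begin{lem}
\label{lem_step}
If $v$ fits a chain $z$ through $x$, then $z$ has a $v$-successor through every $x'\in r(x,u)$.
\end{lem}

\begin{proof}
Write $z=(a,b,x,c,p)$ and $p^v=(\epsilon_1^+,\epsilon_2^+)$.
Since $u$ answers $\hat u$, some $b'\in\hat r(b,\hat u)$ satisfies $(b',x')\in R_X(\epsilon_1^+)$.
Since $\hat u$ answers $\hat u_C$, some $a'\in\hat r_C(a,\hat u_C)$ satisfies $(a',b')\in\hat R_{CX}$.
Since $\check u$ answers $u$, some $c'\in\check r(c,\check u)$ satisfies $(x',c')\in\check R_X(\epsilon_2^+)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
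(i) The family $\bar R(\epsilon)$ is non-decreasing. We check the two conditions of Definition~\ref{def_rel}.
\begin{enumerate}
\item An initial state $q=\langle Z_0(y)\rangle$ covers an initial chain.
The plant state $x$ of that chain is initial, and $|p_0|=\bar\kappa$. Hence $(q,x)\in\bar R_X(\bar\kappa)$.
\item Let $q$ cover a chain $z=(a,b,x,c,p)$ with $|p|\le\epsilon$, and let $v$ be enabled at $q$, with third entry $u$.
Then $(q,x,v,u)\in\bar R(\epsilon)$. Also $v$ fits $z$, so $u\in U(x)$.
Given $x'\in r(x,u)$, Lemma~\ref{lem_step} provides a $v$-successor $z'$ of $z$ through $x'$.
It belongs to $Z(q,v,H(x'))$.
Hence $q'=\langle Z(q,v,H(x'))\rangle$ lies in $r_K(q,v)$ and covers $z'$.
The level of $z'$ is $p^v$, so (\ref{eq_sum}) gives
$(q',x')\in\bar R_X(\bar\kappa+\bar\beta\epsilon+\bar\lambda\bar\dd(\hat u,\check u))$.
\end{enumerate}

(ii) Choose successively the uniform answer $\hat u$ to $\hat u_C$, the uniform answer $u$ to $\hat u$, and the uniform answer $\check u$ to $u$.
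One choice serves all levels in $L$: under (U2) it does not depend on the level, and for the exact $\rho$ the set $L$ is a singleton at every reachable state.
Take any covered chain.
The input $\hat u_C$ is enabled at its state $a$, and answers are enabled by definition, so the three uniformity conditions apply in turn.
Thus $v=(\hat u_C,\hat u,u,\check u)$ fits every covered chain.
At least one chain is covered, and it has a $v$-successor by Lemma~\ref{lem_step}, since $u$ is enabled at its plant state.
Hence $v$ is enabled.
\end{proof}

This completes the proof of the corrected theorem. The remaining arguments concern the complements.

\begin{proof}[Proof of Corollary~\ref{cor_run}]
The first estimate covers the given initial chain.
Step 2 above turns a covered chain through $x_k$ into a $v_k$-successor through $x_{k+1}$ that is covered by the next estimate.
The claim follows by induction.
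\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_rel}]
We first show that $\bar{\mathbf R}_{CX}(\epsilon)$ and $\bar R_X(\epsilon)$ agree on $Q\times X$.
Suppose that (\ref{eq_join}) holds with $b\in B$, $c\in C$, and $|p|=\epsilon$.
Since $q$ is an estimate, some $a\in A$ is related to $b$, and $q$ covers the chain $(a,b,x,c,p)$.

Conversely, let $q$ cover $(a,b,x,c,p)$ with $|p|\le\epsilon$.
As $L=P$, we may raise $\epsilon_1$ until $|p|=\epsilon$.
Choose $\hat u,u$ with $(b,x,\hat u,u)\in R(\epsilon_1)$.
Then $u\in U(x)$, so $u$ has an answer $\check u$ at $(x,c,\epsilon_2)$, and (\ref{eq_join}) holds.

Finally, an input enabled in $K'$ at $q$ comes from a tuple $v$ enabled in $K_\rho$.
This $v$ fits the last chain, so its own entries satisfy (\ref{eq_join}).
Theorem~\ref{thm_main}(i) now gives both conditions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_orig}]
By (P1), the only possible answers are given by the maps $f_T$.
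Hence a tuple $v$ whose consecutive entries are linked by these maps fits every chain with $\hat u_C\in\hat U_C(a)$.
For such a tuple, (\ref{eq_join}) says precisely that $x$ joins $b$ and $c$ at level $p$.
\begin{enumerate}
\item An initial triple is $\bar\kappa$-consistent, so some $b\in B$ and $c\in C$ are joined at level $p_0$.
By (P3), an initial plant state joins them.
\item Let $x$ join $b\in B$ and $c\in C$ at a level $p$ with $|p|=\epsilon$, and let $(\hat u_C,\hat u,\check u)$ be enabled at $(A,B,C)$.
Put $u=f_R(\hat u)$ and $v=(\hat u_C,\hat u,u,\check u)$.
By (\ref{eq_guard}), the entries of $v$ are linked, and every element of $B$ is related to an element of $A$.
Since $\hat u_C$ is enabled throughout $A$, the tuple $v$ fits every chain that starts in $A$, including a chain $(a,b,x,c,p)$.
In particular, $u\in U(x)$ and (\ref{eq_join}) holds.

Given $x'\in r(x,u)$, take a successor $(a',b',x',c',p^v)$ from Lemma~\ref{lem_step}, and set
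\[
A'=\hat r_C(A,\hat u_C),\qquad B'=\hat r(B,\hat u),\qquad C'=\{c'\}.
\]
These are successors in the subset systems.
By (\ref{eq_sum}), the new triple is related to $x'$ with the required bound.

It remains to check (\ref{eq_prune}).
We have $(A',B')\in\hat{\mathbf R}_{CX}$, because $\hat u$ answers $\hat u_C$ at every related pair in $A\times B$.
By (\ref{eq_guard}), the state $c$ also lies on a chain $(a_*,b_*,x_*,c,p_*)$ with $a_*\in A$, $b_*\in B$, and $|p_*|=e$, and $v$ fits this chain.
By (P2) and (P1), some $x_*'\in r(x_*,u)$ is related to $c'$ at the second entry of $p_*^v$.
Since $u$ answers $\hat u$, some $b_*'\in B'$ is related to $x_*'$ at the first entry of $p_*^v$.
Thus $(B',C')\in\mathbf R_X(|p_*^v|)$, and (\ref{eq_sum}) gives (\ref{eq_prune}).\qedhere
\end{enumerate}
\end{proof}

\section{Illustrative Examples}
\label{Sec_ex}

In each example, $\hat S_C$ and $\hat S$ consist of one initial state, one input, and a loop, and $\hat R_C$ is the full relation.
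The maps $\dd,\check\dd,\bar\dd$ vanish, and $\kappa'=\beta'=\lambda'=0$.
The output condition holds in all three examples.

\subsection{Failure of the Printed Statement}
\label{Sec_false}

Let every system have a single input, which we omit.
The plant is
\[
X=\mathbb R,\qquad X_0=\{4\},\qquad r(x)=\{4+x/2\},\qquad
H(x)=\begin{cases}-1&\text{if }x<0,\\ 0&\text{if }0\le x<7,\\ 1&\text{if }x\ge7.\end{cases}
\]
Its only run begins with $4,6,7$.
The relation $R_X(\epsilon)=\{(b,x)\mid |x|\le\epsilon\}$ gives a $(4,\frac12,0)$-acASR.
Let $\check S$ have the states $-1,0,1$, all initial, and all possible transitions.
Taking $\check R_X(\epsilon)$ to be the graph of $H$ gives a $(0,0,0)$-acSR.
All printed hypotheses hold, and so do (U2) and (P1).

We identify a state of $\bar{\mathbf S}_C$ with its set $C$.
If $1\notin C$, then $C$ is $\epsilon$-consistent exactly for $\epsilon\ge4$.
If $1\in C$, it is $\epsilon$-consistent exactly for $\epsilon\ge7$.
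Both conditions for an acASR fail.
\begin{enumerate}
\item The state $\{-1\}$ is initial. It is related only to negative plant states, none of which is initial.
\item The initial state $\{0\}$ has $e=4$.
By (\ref{eq_prune}), its successors are $6$-consistent, so none contains $1$.
The input is enabled, because the step $4\to6$ makes $\{0\}$ its own successor.
Now $\{0\}$ is related to $x=6$ at $\epsilon=6$.
The next plant state is $7$, which is related only to sets containing $1$.
\end{enumerate}
The intermediate result \cite[Theorem~3]{MU} fails as well.
The step $6\to7$ gives the observer transition $\{0\}\to\{1\}$, and that result would make $\{1\}$ $6$-consistent.

The second failure occurs because $e$ is determined by the most favorable plant state compatible with the triple, whereas the actual state can have a larger error.
The controller $K_\rho$ follows the run through the sets $\{0\},\{0\},\{1\}$.

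\subsection{Related Inputs and Answers}

This example shows that (U0) cannot replace (U1).
Let $X=\mathbb R$, $X_0=U=\{0,1\}$, and $r(x,u)=\{2x-u\}$, with a constant output.
Let $R(\epsilon)$ relate the state of $\hat S$ to $x\in\{0,1\}$ under all pairs of inputs.
This is a $(0,0,0)$-acASR, because $u=x$ is an answer.
Let $\check S$ have one initial state $c$, with a loop for each input in $\check U=U$, and put $\check R(\epsilon)=\{(x,c,u,u)\mid x\in X,\ u\in U\}$.
Condition (U0) holds.

Each input $u$ sends the initial state $1-u$ to $2-3u\notin\{0,1\}$.
Thus no controller that reads only outputs keeps the plant related to $\hat S$ from both initial states.
Moreover, there is only one triple $(A,B,C)$, and $\bar{\mathbf R}_C$ relates it to both $0$ and $1$ while forcing $u=\check u$.
Whatever transitions this triple is given, $\bar{\mathbf R}_C$ is an acASR only if no input is enabled.

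\subsection{Memory for the Levels}

Under (U1) alone, finite memory may not achieve the bounds of Corollary~\ref{cor_run}.
Fix a binary sequence $(w_n)_{n\ge0}$ that is not eventually periodic.
Put $t_n=2-2^{-n}$, so that $t_0=1$ and $t_{n+1}=1+t_n/2$.
Let $X=\{0,1,2,\dots\}$, $X_0=\{0\}$, and $U=\{0,1\}$, with a constant output and
\[
r(n,w_n)=\{n+1\},\qquad r(n,1-w_n)=\{n+2\}.
\]
Let $\check S$ be a copy of $\hat S$, with $\check R$ the full relation.
Let $R(\epsilon)$ relate the state of $\hat S$ to $n$, under all pairs of inputs, when $t_n\le\epsilon$.

If $t_m\le\epsilon<t_{m+1}$, the input $w_m$ sends every $n\le m$ to a state at most $m+1$, and $t_{m+1}\le1+\epsilon/2$.
If $\epsilon\ge2$, either input is an answer everywhere.
Hence $R$ is a $(1,\frac12,0)$-acASR, and (U1) holds.

The first entry of $p_k$ is $t_k$, so the bound of Corollary~\ref{cor_run} says that $x_k\le k$.
This forces $x_k=k$ and $u_k=w_k$ for all $k$.
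By Theorem~\ref{thm_main}(ii) and Corollary~\ref{cor_run}, the controller with the exact $\rho$ runs forever and meets the bound.
A deterministic finite-memory controller that receives a constant output produces an eventually periodic input sequence, so it cannot do so.

\section{Conclusion}

The main theorem of \cite{MU} does not hold as printed.
Once the three sets of candidates are taken as projections of one set of chains, an acASR with the asserted constants follows from Lemma~\ref{lem_step} and inequality (\ref{eq_sum}).
Uniformity of the answers is needed only to keep the inputs of the specification available.
Condition (U1) suffices for this when the levels are stored, and (U2) suffices with the original triples as states.

The original controller is correct under (P1)--(P3).
We do not claim that these hypotheses are necessary, and weakening them is left for future work.

\end{document}
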